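# How Many Neurons Does a Fuzzy "And" of Many Statements Need in Order Not to Be Zero? Exact Answers for One Hidden Layer with Continuous Activation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The only "and"-operation computable by a single neuron is the Łukasiewicz operation. With $n$ inputs, this operation is zero on all but a fraction $1/n!$ of the unit cube. How far can additional neurons improve this? We consider networks with $n\ge3$ inputs, one hidden layer, and arbitrary continuous activation functions, and we require the output to be exactly zero whenever some input is zero. For every $p\in(0,1]^n$, we find the smallest number of neurons that allows a nonzero output at $p$. For monotone functions, this number equals the one-sided half-space depth of $p$ among the vertices of the cube. Its logarithm is, up to $O(\sqrt n)$, a one-sided fuzzy entropy of $p$. Giving up monotonicity saves at most one neuron. For monotone commutative "and"-operations, the number is $\min\big(2^{n-1},\sum_{j\le D}\binom nj\big)$, where $D=\sum_i(1-p_i)$. In particular, every monotone extension of the Boolean "and" which is positive at $(\frac12,\ldots,\frac12)$ needs $2^{n-1}$ neurons in this model, as many as the product.

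**Keywords:** neural networks, fuzzy logic, "and"-operations, lower bounds, ridge functions, half-space depth

## 1 Formulation of the Problem

### 1.1 Plan of this section

We recall which "and"-operation is the fastest to compute, and we explain why it is a poor choice for rules with many conditions. We then review what is known about the cost of other choices, and we state our questions.

### 1.2 The fastest "and"-operation is known

Fuzzy rules can make a computation easier to explain, and neural networks can make it fast. To combine these advantages, one needs small networks for the logical connectives.

Alvarez et al. [1] showed that a single neuron can compute just one "and"-operation, namely $\max(0,a+b-1)$. Their proof uses commutativity and the boundary conditions, and it does not use associativity. They also noted that a sum of two neurons computes $a\cdot b$, and they asked what else a limited number of neurons can do.

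### 1.3 With many inputs, this operation almost always says "false"

A rule may have many conditions, with degrees of confidence $x_1,\ldots,x_n\in[0,1]$. One neuron still computes the *Łukasiewicz operation*

$$L(x)=\max(0,\;x_1+\ldots+x_n-n+1).\tag{1}$$

However, ten conditions of degree $0.9$ already give $L=0$. The system then cannot distinguish ten plausible statements from a list that contains a false one. In general, $L$ is positive only on a set of volume $1/n!$. This is also a known obstacle to gradient-based training [11].

The product has no such defect, but its standard representation [7] uses $2^{n-1}$ neurons:

$$x_1\cdots x_n=\frac1{2^{n-1}\,n!}\sum_{\varepsilon_2,\ldots,\varepsilon_n=\pm1}\varepsilon_2\cdots\varepsilon_n\,(x_1+\varepsilon_2x_2+\ldots+\varepsilon_nx_n)^n.\tag{2}$$

### 1.4 What is known about larger networks

The closest lower bounds known to us are the following.

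- The product cannot be written as a linear combination of fewer than $2^{n-1}$ $n$-th powers of linear forms [15]. See [3] for all monomials.
- Approximating the product arbitrarily well by one hidden layer takes $2^n$ neurons, if they have no biases and share an activation function with suitable nonzero Taylor coefficients [12, 16].
- Every nonzero polynomial multiple of $x_1\cdots x_n$ requires exponential size as a sum of powers of linear functions [8, Section 6.3].
- One hidden layer of rectified linear neurons cannot compute the maximum or the minimum of three numbers; see [10, 13].

Each of these results fixes the target function or restricts it to be a polynomial. So they leave room for a cheap "and"-operation built from specially designed activation functions.

### 1.5 Natural questions

Suppose that we may choose both the operation and the activation functions. We insist on one logical law: a conjunction with a false statement is false.

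- Given positive degrees $p_1,\ldots,p_n$, how many neurons are needed for their conjunction to be nonzero?
- How much do monotonicity and commutativity add to this cost?

### 1.6 What is proved in this paper

We answer both questions exactly, for all $n\ge3$ and all $p\in(0,1]^n$, for one hidden layer with continuous activation functions. The weights are unrestricted. The lower bounds use only the fact that the output is exactly zero on $n$ faces of the cube and nonzero at one point, together with monotonicity or commutativity where stated.

We then estimate the answer in terms of fuzzy entropy. We also show that, in this model, the uniqueness result of [1] holds for up to $n-1$ neurons and fails for $n$ neurons.

## 2 Definitions and the Main Results

Throughout, $n\ge3$. We write $z^+=\max(0,z)$, and we apply this notation to vectors coordinatewise. *Monotone* means non-decreasing in each variable.

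**Definition 1.** *A function $f:[0,1]^n\to\mathbb R$ is* computed by $m$ neurons *if, on $[0,1]^n$,*

$$f(x)=s_1(u_1\cdot x)+\ldots+s_m(u_m\cdot x)\tag{3}$$

*for some vectors $u_j\in\mathbb R^n$ and some continuous functions $s_j:\mathbb R\to\mathbb R$.*

*Comment.* Biases and output weights are absorbed into the functions $s_j$, which may all be different. The linear post-processing allowed in [1] costs at most one more neuron.

**Definition 2.** *A function $f:[0,1]^n\to\mathbb R$ is called:*

- grounded *if $f(x)=0$ whenever some $x_i=0$;*
- *a* conjunction *if it is grounded and monotone, and $f(1,\ldots,1)=1$;*
- *an* "and"-operation *if it is grounded, takes values in $[0,1]$, is commutative (invariant under all permutations of the inputs), and satisfies $f(a,1,\ldots,1)=a$ for all $a$.*

*Comment.* Conjunctions are exactly the monotone extensions of the Boolean "and". The last item is the $n$-input form of Definition 1 of [1].

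**Definition 3.** *The* depth *of a point $p\in(0,1]^n$ is*

$$h(p)=\min_{\lambda\in[0,\infty)^n}\#\{v\in\{0,1\}^n:\ \lambda\cdot v\ge\lambda\cdot p\}.\tag{4}$$

*Comment.* This is Tukey's half-space depth [17] with the normals restricted to a cone, as in [9]. The function $h$ is non-increasing in each variable. The choice $\lambda=(1,0,\ldots,0)$ shows that $h(p)\le2^{n-1}$.

**Definition 4.** *The* total doubt *of $x\in[0,1]^n$ is $D(x)=\sum_i(1-x_i)$. We also put $B(n,k)=\sum_{j=0}^k\binom nj$.*

**Theorem 1.** *For every $p\in(0,1]^n$, the smallest number of neurons that compute a conjunction $f$ with $f(p)>0$ is $h(p)$.*

**Theorem 2.** *For every $p\in(0,1]^n$, the smallest number of neurons that compute a grounded function $f$ with $f(p)\ne0$ is $\min(h(p),\,2^{n-1}-1)$. This minimum is attained with rectified linear neurons. A grounded function with no zeros in $(0,1)^n$ needs at least $2^{n-1}$ neurons.*

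**Theorem 3.** *For every $p\in(0,1]^n$, the smallest number of neurons that compute a monotone "and"-operation $f$ with $f(p)>0$ is*

$$\min\big(2^{n-1},\;B(n,\lfloor D(p)\rfloor)\big).\tag{5}$$

*Comments.*

- At $p=(\frac12,\ldots,\frac12)$, every half-space in (4) contains at least one of each two opposite vertices, so $h(p)=2^{n-1}$. Thus a grounded network needs at least $2^{n-1}-1$ neurons even to approximate $\min(x_1,\ldots,x_n)$ with uniform error below $\frac12$.
- By (5), one neuron is enough for total doubt below 1. Reaching total doubt 1 takes $n+1$ neurons, and reaching a fixed integer $k$ takes about $n^k/k!$. From total doubt $\lfloor n/2\rfloor$ on, no monotone "and"-operation is cheaper than the product.
- The restriction to one hidden layer is essential. The conjunction $\big(1-\sum_i(1-x_i/p_i)^+\big)^+$ equals 1 at $p$, and it uses $n+1$ rectified linear neurons in two layers.
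- The results for "or"-operations follow by passing to $1-f(1-x_1,\ldots,1-x_n)$.

The idea of the lower bounds is as follows. Where a neuron is not a polynomial, it fails to be one along a whole hyperplane. If this hyperplane crosses a face $x_i=0$, another neuron must cancel it there, much as in the method of images for waves. We count the neurons forced by repeated "reflections" of this kind.

### 2.1 Creases and their reflections

Let $f$ be a grounded function of the form (3), and let $Q=(0,1)^n$. By absorbing constants and merging neurons, we may assume that the vectors $u_j$ are nonzero and pairwise non-parallel. A *direction* is a nonzero vector considered up to a nonzero factor.

A number $t$ is a *knot* of a function $s$ if $s$ is not a polynomial on any neighborhood of $t$. For example, every number is a knot of the sigmoid. The knots form a closed set. On an open interval without knots, $s$ is a single polynomial.

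A *crease* is a hyperplane $u_j\cdot x=t$ that meets $Q$, where $t$ is a knot of $s_j$. The normals of the creases have at most $m$ directions. On a convex open subset of $Q$ that meets no crease, each neuron is a polynomial in $u_j\cdot x$.

The first lemma is a standard fact about ridge functions; cf. [14].

**Lemma 1.** *Let $g_1,\ldots,g_r$ be continuous, and let $\sum_jg_j(a_j\cdot x)=0$ near a point $z\in\mathbb R^d$. Suppose that $a_1\ne0$ and that no other $a_j$ is a nonzero multiple of $a_1$. Then $a_1\cdot z$ is not a knot of $g_1$.*

*Proof.* For each $j\ge2$, choose $b_j$ with $a_j\cdot b_j=0$ and $a_1\cdot b_j=1$. Taking a difference with step $\delta b_j$ removes the $j$-th term. Hence the $(r-1)$-st difference of $g_1$ with step $\delta$ vanishes on a fixed interval around $a_1\cdot z$, for all small $\delta$.

The same holds, on a smaller interval, for mollifications of $g_1$. Dividing by $\delta^{r-1}$ and letting $\delta\to0$ shows that these mollifications are polynomials of degree less than $r-1$ there. So is their limit $g_1$. ∎

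Apply Lemma 1 to the difference of two networks, after merging parallel neurons. It shows that networks which agree near $z\in Q$ have the same creases through $z$. Two consequences will be used:

- no crease meets an open subset of $Q$ on which $f=0$;
- if $f$ is commutative, then the set of creases is invariant under permutations of coordinates.

Let $w_{-i}$ denote the vector $w$ with its $i$-th coordinate deleted. An *$i$-neighbor* of $w$ is a vector that differs from $w$ in the $i$-th coordinate and in no other. Let $Q_i$ be the open face on which $x_i=0$ and $0<x_l<1$ for all $l\ne i$.

**Lemma 2.** *If a crease $w\cdot x=t$ meets $Q_i$ and $w_{-i}\ne0$, then $w'\cdot x=t$ is a crease for some $i$-neighbor $w'$ of $w$.*

*Proof.* After renumbering and rescaling, $w=u_1$. Let $J$ be the set of all $j$ for which $(u_j)_{-i}$ is a nonzero multiple of $w_{-i}$. Rescale these vectors, adjusting the functions $s_j$, so that $(u_j)_{-i}=w_{-i}$.

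Since $f=0$ on $Q_i$, Lemma 1 shows that $t$ is not a knot of $\sum_{j\in J}s_j$. But $t$ is a knot of $s_1$, so it is also a knot of $s_j$ for some other $j\in J$. The vector $w'=u_j$ is an $i$-neighbor of $w$. The function $w'\cdot x-t$ takes both signs on $Q_i$, and hence on $Q$. So its zero set meets $Q$. ∎

We separate the creases that pass through the origin from the others. For $t=0$ and $t=1$, let

$$W_t=\{w\ne0:\ \text{the hyperplane } w\cdot x=t\text{ is a crease}\}.$$

A hyperplane $w\cdot x=1$ meets $Q$ exactly when $\sum_lw_l^+>1$, and it meets $Q_i$ exactly when $\sum_{l\ne i}w_l^+>1$. For $w\in W_1$, put

$$K(w)=\Big\{S\subseteq\{1,\ldots,n\}:\ \sum_{l\notin S}w_l^+>1\Big\}.\tag{6}$$

If $S\in K(w)$, we can apply Lemma 2 once for each $i\in S$, because the coordinates outside $S$ never change. This gives a vector $w^S\in W_1$ that *differs from $w$ in exactly the coordinates from $S$*. Any vectors with this last property satisfy:

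$$\text{if } S\ne T \text{ and } w_l\ne0 \text{ for some } l\notin S\cup T,\text{ then } w^S \text{ and } w^T \text{ are not parallel.}\tag{7}$$

Indeed, they are distinct vectors that share a nonzero coordinate.

**Lemma 3.** *For each $w\in W_1$, we have $m\ge\min(|K(w)|,\,2^{n-1})$.*

*Proof.* Put $\omega(S)=\sum_{i\in S}w_i^+$ and $\Omega=\sum_iw_i^+$, and fix $l$ with $w_l>0$. Call $S$ *light* if $\omega(S)<\Omega/2$, or if $\omega(S)=\Omega/2$ and $l\notin S$.

Exactly one set in each complementary pair is light, so there are $2^{n-1}$ light sets. Two light sets cannot cover all the positive coordinates of $w$: both would have weight $\Omega/2$, and then both would miss $l$. By (7), $m$ is at least the number of light sets in $K(w)$.

Now $K(w)=\{S:\omega(S)<\Omega-1\}$. If $\Omega-1\le\Omega/2$, all its members are light. Otherwise, it contains all the light sets. ∎

### 2.2 Networks with fewer than $2^{n-1}$ neurons

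Lemma 3 says nothing about polynomial neurons or about creases through the origin. The next two lemmas handle these. The first adapts the dimension count used for monomials in [3] and the leading-monomial argument used in [8].

**Lemma 4.** *Let $P(x)=\sum_{j=1}^mP_j(u_j\cdot x)$, where the $P_j$ are polynomials and every $u_j$ has a nonzero $k$-th coordinate. If $P$ is nonzero and divisible by $\prod_{i\ne k}x_i$, then $m\ge2^{n-1}$.*

*Proof.* Let $d$ bound the degrees of the $P_j$. Let $V$ be the span of all $(u_j\cdot x)^r$ with $0\le r\le d$. This space is closed under differentiation, and $\partial_kV$ contains all these powers with $r<d$. So $\partial_kV$ has codimension at most $m$ in $V$. Therefore the kernel of $\partial_k$ on $V$ has dimension at most $m$.

Let $R$ be the last nonzero polynomial among $P,\partial_kP,\partial_k^2P,\ldots$ It lies in this kernel and is divisible by $\prod_{i\ne k}x_i$. The $2^{n-1}$ polynomials $\big(\prod_{i\in S}\partial_i\big)R$ with $k\notin S$ also lie in the kernel. Their lexicographically leading monomials are obtained from that of $R$ by dividing by $\prod_{i\in S}x_i$. These monomials are distinct, so the polynomials are linearly independent. ∎

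Call a vector *mixed* if it has both a positive and a negative coordinate. Say that $w$ *crosses* $i$ if $w_{-i}$ is mixed.

**Lemma 5.** *Let $d\ge2$. Let $Y\subset\mathbb R^d$ be a nonempty set of mixed vectors, closed under nonzero scaling, with a finite number $N$ of directions. Suppose that whenever $w\in Y$ crosses $i$, it has an $i$-neighbor in $Y$. Then $N\ge2^{d-1}-1$. If equality holds, there is an index $k$ such that $w_k\ne0$ for all $w\in Y$.*

*Proof.* We use induction on $d$. The case $d=2$ is immediate, so let $d\ge3$.

If a mixed vector $w$ does not cross $i$, then $w_i$ is nonzero and is the only coordinate of its sign. So $w$ fails to cross at most two indices. If it fails to cross two, all its other coordinates are zero.

Call an index *bad* if no element of $Y$ crosses it. There is at most one bad index. Indeed, if there were two, all elements of $Y$ would be supported on them. They would then cross a third index $l$, and their $l$-neighbors would not have this support.

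*Case 1: each element of $Y$ crosses each index that is not bad.* Take $w\in Y$ and $k$ with $w_k\ne0$, choosing $k$ to be the bad index if there is one. Passing to neighbors gives a vector $w^S\in Y$ for every $S$ with $k\notin S$. By (7), $N\ge2^{d-1}$.

*Case 2: some $w^*\in Y$ does not cross an index $i$ that is not bad.* The set

$$Y'=\{w_{-i}:\ w\in Y \text{ crosses } i\}$$

is nonempty, and it satisfies the assumptions in dimension $d-1$. Indeed, suppose that $w$ stays mixed after both $i$ and $l$ are deleted. Then $w$ has an $l$-neighbor in $Y$, and this neighbor still crosses $i$.

Each of the $N'$ directions of $Y'$ comes from at least two directions of $Y$, since a vector that crosses $i$ is not parallel to its $i$-neighbor. Counting $w^*$ as well, we get $N\ge2N'+1\ge2^{d-1}-1$.

Suppose that equality holds. Then $N'=2^{d-2}-1$, and every direction except that of $w^*$ crosses $i$.

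- If $d=3$, any $k\ne i$ with $w^*_k\ne0$ has the required property.
- If $d\ge4$, induction gives $k\ne i$ such that $w_k\ne0$ for all $w\in Y$ not parallel to $w^*$. The vector $w^*$ crosses some $l\ne k$. Its $l$-neighbor is not parallel to it and has the same $k$-th coordinate. So $w_k^*\ne0$ as well. ∎

**Lemma 6.** *Let $f$ be grounded and let $m<2^{n-1}$.*

*(a) Every $w\in W_1$ satisfies $|K(w)|\le m$, and $w_i\le1$ for all $i$.*

*(b) If $W_0\ne\emptyset$, then $m=2^{n-1}-1$, the function $f$ vanishes on a nonempty open subset of $Q$, and $f$ is not monotone.*

*(c) If $W_0=\emptyset$, then $f$ vanishes on the set*

$$Z=\{x\in[0,1]^n:\ w^+\cdot x\le1\text{ for all }w\in W_1\},$$

*and this set contains the simplex $\{x\ge0:\sum_ix_i\le1\}$.*

*Proof.* (a) The first claim follows from Lemma 3. If $w_i>1$, then $K(w)$ would contain all $2^{n-1}$ sets that omit $i$, contradicting the first claim.

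(b) For $w\ne0$, the hyperplane $w\cdot x=0$ meets $Q$ exactly when $w$ is mixed, and it meets $Q_i$ whenever $w$ crosses $i$. So, by Lemma 2, Lemma 5 applies to $W_0$. It follows that $m=2^{n-1}-1$, that all the $u_j$ belong to $W_0$, and that for some $k$ all the coordinates $u_{jk}$ are nonzero.

Let $z$ be the point with $z_k=\frac12$ and all other coordinates zero. If $u_j\cdot z$ were a knot of $s_j$, then $2u_j/u_{jk}$ would be an element of $W_1$ with $k$-th coordinate 2. This contradicts (a). So all the neurons are polynomials near $z$.

Let $P$ be the sum of these polynomials. For each $i\ne k$, it vanishes on a relatively open part of the hyperplane $x_i=0$, so it is divisible by $x_i$. By Lemma 4, $P=0$. Thus $f$ vanishes at all points of $Q$ near $z$.

If $f$ were monotone, it would then vanish on some cube $(0,\delta)^n$. This is impossible, since each crease through the origin meets that cube.

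(c) By (a), the closed convex set $Z$ contains the simplex. In the interior of $Z$, we have $w\cdot x\le w^+\cdot x<1$ for all $w\in W_1$, so this interior meets no crease. Hence $f$ agrees there, and by continuity on all of $Z$, with a polynomial $P=\sum_jP_j(u_j\cdot x)$.

Since $f$ is grounded and $Z$ contains the simplex, $P$ is divisible by $x_1\cdots x_n$. Suppose that $P\ne0$. Then

$$\partial_nP=\sum_{j:\,u_{jn}\ne0}u_{jn}\,P_j'(u_j\cdot x)$$

is nonzero and divisible by $x_1\cdots x_{n-1}$. This contradicts Lemma 4. ∎

### 2.3 Proof of Theorems 1 and 2

**Lower bounds.** Let $f$ be grounded, with $f(p)\ne0$. Since $h(p)\le2^{n-1}$, we may assume that $m<2^{n-1}$.

If $W_0\ne\emptyset$, then by Lemma 6(b), $f$ is not a conjunction and $m=2^{n-1}-1$.

If $W_0=\emptyset$, then by Lemma 6(c), $w^+\cdot p>1$ for some $w\in W_1$. For each vertex $v$ with $w^+\cdot v\ge w^+\cdot p$, the set $\{i:v_i=0\}$ belongs to $K(w)$. Therefore

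$$h(p)\le|K(w)|\le m.$$

This proves both lower bounds. In both cases $f$ has zeros in $Q$, which proves the last statement of Theorem 2.

**Networks with $h(p)$ neurons.** Take $\lambda$ that attains the minimum in (4). A small perturbation preserves all the strict inequalities $\lambda\cdot v<\lambda\cdot p$, so we may assume that all $\lambda_i>0$. Choose $\theta<\lambda\cdot p$ that exceeds:

- every value $\lambda\cdot v$, $v\in\{0,1\}^n$, which is smaller than $\lambda\cdot p$, and
- every value $\lambda\cdot p-\lambda_ip_i$.

For an integer $r\ge1$, put

$$F_r(x)=\sum_{S\subseteq\{1,\ldots,n\}}(-1)^{|S|}\Big[\Big(\sum_{i\notin S}\lambda_ix_i-\theta\Big)^+\Big]^r.\tag{8}$$

If $x_i=0$, the terms cancel in pairs, so $F_r$ is grounded. A term vanishes on the whole cube unless $\sum_{i\notin S}\lambda_i>\theta$, so only $h(p)$ neurons are needed. At $p$, only the term with $S=\emptyset$ is nonzero, so $F_r(p)>0$.

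For $r=1$, these are rectified linear neurons. For $r=n$, integrating the indicator of $\lambda\cdot t>\theta$ in each variable gives the classical volume formula

$$F_n(x)=n!\,\lambda_1\cdots\lambda_n\cdot\operatorname{vol}\{t:\ 0\le t_i\le x_i\text{ for all }i,\ \lambda\cdot t>\theta\}.\tag{9}$$

So $F_n$ is monotone, and $F_n/F_n(1,\ldots,1)$ is a conjunction that is positive at $p$.

**A network with $2^{n-1}-1$ neurons.** For $c>0$, consider

$$F(x)=\sum_{S\subseteq\{2,\ldots,n\}}(-1)^{|S|}\Big(\sum_{i\in S}x_i-c\,x_1\Big)^+.$$

The term with $S=\emptyset$ vanishes on the cube, which leaves $2^{n-1}-1$ rectified linear neurons.

If $x_i=0$ for some $i\ge2$, the terms cancel in pairs. If $x_1=0$, we get $\sum_S(-1)^{|S|}\sum_{i\in S}x_i$, which is zero because $n-1\ge2$. So $F$ is grounded.

Finally, choose $c$ so that $c\,p_1$ is slightly smaller than $p_2+\ldots+p_n$. Then exactly one term is nonzero at $p$. This completes the proof of both theorems. ∎

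### 2.4 Proof of Theorem 3

The lower bound rests on a count of permuted reflections. Let $\sigma_r(w)$ be the sum of the $r$ largest of the numbers $w_1^+,\ldots,w_n^+$.

**Lemma 7.** *Let $f$ be grounded and commutative, and let $1\le k\le n/2$. If $\sigma_{n-k}(w)>1$ for some $w\in W_1$, then $m\ge\min(2^{n-1},B(n,k))$.*

*Proof.* We may assume that $m<2^{n-1}$. Put $r=n-k$.

First, $\sigma_r$ attains its maximum on $W_1$. Indeed, $W_1$ lies on finitely many rays from the origin, and each of these rays has a positive coordinate. So $W_1$ is bounded, by Lemma 6(a). A limit point $w$ of a maximizing sequence has $\sigma_r(w)>1$, so the hyperplane $w\cdot x=1$ meets $Q$. Since the sets of knots are closed, $w\in W_1$.

Let $M$ be the set of maximizers. It is invariant under permutations of coordinates. Two distinct parallel elements of $M$ must be negative multiples of each other, since they have the same value of $\sigma_r$. In particular, $m\ge|M|/2$.

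Take $w\in M$ with $w_1\le\ldots\le w_n$, and put $c=w_{k+1}$.

*Case 1: $c\le0$.* Let $q$ be the number of non-positive coordinates of $w$, so that $k<q<n$. Every $S\subseteq\{1,\ldots,q\}$ belongs to $K(w)$.

The vector $w$ has fewer than $r$ positive coordinates, so an additional positive coordinate would increase $\sigma_r$. Therefore each of the $2^q$ vectors $w^S$ lies in $M$ and is positive in exactly the last $n-q$ positions. Permuting coordinates gives $|M|\ge2^q\binom nq$, and so $m\ge2^{q-1}\binom nq$.

If $q\ge n/2$, then $\binom nq\ge2^{n-q}$, and thus $m\ge2^{n-1}$. If $q<n/2$, then $m\ge(k+1)\binom nk\ge B(n,k)$.

*Case 2: $c>0$.* Every $S\subseteq\{1,\ldots,k\}$ belongs to $K(w)$. By maximality, the first $k$ coordinates of $w^S$ are at most $c$, and $w^S\in M$.

Replace $w$ by $w^S$ for $S=\{i\le k:w_i=c\}$. Now the first $k$ coordinates of $w$ are smaller than $c$, and the others are at least $c$. Form the vectors $w^S\in M$, for $S\subseteq\{1,\ldots,k\}$, from this new $w$. Each $w^S$ has exactly $k-j$ coordinates smaller than $c$, for some $j$ with $0\le j\le|S|$.

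For each $k$-element set $T$ of positions, fix a permutation that moves the first $k$ positions to $T$. Applying it to $w^S$ gives a vector $y(S,T)\in M$. Assign to the pair $(S,T)$ the mass $1/\binom{r+|S|}{|S|}$. The total mass is

$$\sum_{j=0}^k\frac{\binom nk\binom kj}{\binom{r+j}{j}}=\sum_{j=0}^k\binom n{k-j}=B(n,k).\tag{10}$$

We claim that the pairs producing any one vector $y$ have total mass at most 1. Let $y$ have $k-j$ coordinates smaller than $c$. The set $T$ must contain their positions, so there are at most $\binom{r+j}{j}$ choices for $T$. Given $T$, the set $S$ is determined by $y$, and $|S|\ge j$. So each of these pairs has mass at most $1/\binom{r+j}{j}$, which proves the claim.

If $k<n/2$, each $y(S,T)$ has more than $n/2$ positive coordinates. No two of these vectors are then negative multiples of each other. Thus each direction receives mass at most 1, and $m\ge B(n,k)$.

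If $k=n/2$, halve the masses of the pairs with $S=\emptyset$. The total mass becomes $B(n,k)-\frac12\binom nk=2^{n-1}$, and every pair now has mass at most $\frac12$. If two of the vectors are negative multiples of each other, each of them has exactly $k$ negative coordinates, so each comes from a single pair. Again each direction receives mass at most 1, and $m\ge2^{n-1}$. ∎

**Lower bound.** Let $f$ be a monotone "and"-operation with $f(p)>0$, and assume that $m<2^{n-1}$. Put $k=\min(\lfloor D(p)\rfloor,\lfloor n/2\rfloor)$. Since $B(n,\lfloor n/2\rfloor)\ge2^{n-1}$, the number (5) equals $\min(2^{n-1},B(n,k))$. For $k=0$ there is nothing to prove, so let $k\ge1$.

By Lemma 6(b) and (c), $w^+\cdot p>1$ for some $w\in W_1$. Since $0\le p_i\le1$ and $\sum_ip_i\le n-k$, we get

$$\sigma_{n-k}(w)\ge w^+\cdot p>1.$$

Lemma 7 now gives the bound.

**Upper bound.** By (2), $2^{n-1}$ neurons are always enough. Now let $k=\lfloor D(p)\rfloor$, and put

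$$G(x)=\operatorname{vol}\Big\{t:\ 0\le t_i\le x_i\text{ for all }i,\ \sum_it_i>n-k-1\Big\}.$$

This function is grounded, monotone, and commutative. It is positive at every $x\in(0,1]^n$ with $D(x)<k+1$. By (8) and (9), with all $\lambda_i=1$ and $\theta=n-k-1$, it is computed by $B(n,k)$ neurons, one for each $S$ with $|S|\le k$.

The function $a\mapsto G(a,1,\ldots,1)$ is 1-Lipschitz. So $\psi(a)=a-G(a,1,\ldots,1)$ is non-decreasing, and $\psi(0)=0$. Hence

$$f(x)=G(x)+\psi(L(x))\tag{11}$$

is a monotone "and"-operation with $f(p)>0$. The added term depends only on $x_1+\ldots+x_n$, so it can be merged with the neuron for $S=\emptyset$. ∎

*Comment.* The operation (11) depends only on $n$ and $k$. Thus one network serves all positive inputs with total doubt below $k+1$.

## 3 Fuzzy Entropy, Uniqueness, and the Auxiliary Results

### 3.1 How large is the depth?

Let $H(a)=-a\ln a-(1-a)\ln(1-a)$, with $H(0)=H(1)=0$. De Luca and Termini [4] proposed $\sum_iH(p_i)$ as a measure of the fuzziness of $p$. We use the one-sided version

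$$E(p)=\sum_{i=1}^nH\big(\max(p_i,\tfrac12)\big),$$

which agrees with their entropy when all $p_i\ge\frac12$.

**Theorem 4.** *For every $p\in(0,1]^n$, the number $h(p)$ of neurons in Theorem 1 satisfies*

$$\frac1{128}\,e^{E(p)-8\sqrt n}\le h(p)\le e^{E(p)}.$$

*Comments.*

- The relation between half-space depth in the cube and entropy goes back to Dyer, Füredi, and McDiarmid [5]. See [2] for recent estimates for log-concave measures. We include a proof of the uniform one-sided form needed here.
- For $p$ uniformly distributed on the cube, $E(p)$ has mean $n\ln\gamma$, where $\gamma=\sqrt2\,e^{1/4}\approx1.816$. By Theorems 2 and 4 and Hoeffding's inequality, a grounded function computed by at most $1.8^n$ neurons is zero outside a set of volume $e^{-\Omega(n)}$.

### 3.2 When is the Łukasiewicz operation the only choice?

**Theorem 5.** *The only $n$-input "and"-operation computed by fewer than $n$ neurons is the Łukasiewicz operation (1). With $n$ neurons, one can compute a different monotone "and"-operation.*

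### 3.3 Proof of Theorem 4

Put $q_i=\max(p_i,\frac12)$. Let $V\in\{0,1\}^n$ have independent coordinates with $\Pr(V_i=1)=q_i$, and let $\mu(v)=\Pr(V=v)$.

**Upper bound.** First let all $p_i<1$, and take $\lambda_i=\ln(q_i/(1-q_i))\ge0$. Then $\lambda\cdot q=\lambda\cdot p$, and

$$\ln\mu(v)=\lambda\cdot(v-p)-E(p).$$

So each vertex counted in (4) has probability at least $e^{-E(p)}$, and there are at most $e^{E(p)}$ such vertices. For general $p$, use $h(p)\le h((1-\varepsilon)p)$ and let $\varepsilon\to0$.

**Lower bound.** We first show that, for every $\lambda\ge0$,

$$\Pr(\lambda\cdot V\ge\lambda\cdot q)\ge\frac1{64}.\tag{12}$$

In the spirit of [6], we fix the coordinates with the largest weights and use moments for the rest. Assume that $\lambda_1\ge\ldots\ge\lambda_n$. Put $y_i=1-q_i\le\frac12$, and note that $q_i\ge4^{-y_i}$.

If $\sum_iy_i\le1$, then $V=(1,\ldots,1)$ with probability at least $\frac14$, and (12) follows.

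Otherwise, choose $l$ with $\frac12\le y_1+\ldots+y_l\le1$. With probability at least $\frac14$, we have $V_1=\ldots=V_l=1$, and then $\sum_{i\le l}\lambda_i(V_i-q_i)\ge\lambda_l/2$. By independence, it is enough to show that

$$X=\sum_{i>l}\lambda_i(V_i-q_i)$$

satisfies $\Pr(X\ge-\lambda_l/2)\ge\frac1{16}$. Let $\tau^2$ be the variance of $X$. The case $\tau=0$ is trivial.

- If $0<\tau\le\lambda_l$, Cantelli's inequality gives $\Pr(X\ge-\lambda_l/2)\ge\frac15$.
- If $\tau>\lambda_l$, then $\mathbb EX^4\le3\tau^4+\lambda_l^2\tau^2\le4\tau^4$. Hölder's inequality gives $(\mathbb E|X|)^2\ge\tau^6/\mathbb EX^4\ge\tau^2/4$. Since $\mathbb EX=0$, we get $\mathbb EX^+\ge\tau/4$. By the Cauchy–Schwarz inequality, $\Pr(X>0)\ge\frac1{16}$.

This proves (12).

The variable $-\ln\mu(V)$ has mean $E(p)$. A coordinate with $q_i=1$ contributes nothing to its variance. Any other coordinate contributes $z^2/(2+2\cosh z)$, where $z=\ln(q_i/(1-q_i))$. This is at most $\frac12$, because

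$$1+\cosh z\ge2+\frac{z^2}2+\frac{z^4}{24}\ge z^2.$$

By Chebyshev's inequality, the probability that $\mu(V)>e^{-E(p)+8\sqrt n}$ is at most $\frac1{128}$.

Since $\lambda\cdot q\ge\lambda\cdot p$, the vertices that satisfy both $\lambda\cdot v\ge\lambda\cdot p$ and $\mu(v)\le e^{-E(p)+8\sqrt n}$ have total probability at least $\frac1{128}$. Their number is therefore at least $\frac1{128}e^{E(p)-8\sqrt n}$. ∎

### 3.4 Proof of Theorem 5

Let $f$ be an "and"-operation computed by $m\le n-1$ neurons. Then $m<2^{n-1}-1$. By Lemma 6, $W_0=\emptyset$, and $f$ vanishes on the simplex $\sum_ix_i\le1$.

Let $w\in W_1$. Lemma 7 with $k=1$ shows that $\sigma_{n-1}(w)\le1$, while $\sum_iw_i^+>1$. So all the coordinates of $w$ are positive, and distinct permutations of $w$ are not parallel. A non-constant vector has at least $n$ distinct permutations. Since $m<n$, the vector $w$ is constant.

Consequently, every neuron whose direction differs from $(1,\ldots,1)$ is a polynomial on $Q$. Thus $f(x)=s(\sum_ix_i)+P(x)$ for some function $s$ and some polynomial $P$.

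On the simplex, $P=-s(\sum_ix_i)$. So the first partial derivatives of $P$ are all equal in its interior, and hence everywhere. It follows that $f(x)=g(\sum_ix_i)$ for some function $g$.

We finish as in [1]. Groundedness gives $g=0$ on $[0,n-1]$, and the condition $f(a,1,\ldots,1)=a$ gives $g(n-1+a)=a$. Thus $f=L$.

For the second statement, put

$$s(z)=\sum_{r=0}^\infty\frac{(-1)^r}{(n-1)^{r+1}}\,(1-2^rz)^+\qquad(z\ge0),$$

and let $s(z)=s(0)$ for $z<0$. The series converges uniformly for $z\ge0$, so $s$ is continuous, and $s(z)=0$ for $z\ge1$. On the interval $(2^{-R-1},2^{-R})$, where $R\ge0$ is an integer, the slope of $s$ is

$$-\frac1{n-1}\sum_{r=0}^R\Big(\frac{-2}{n-1}\Big)^r\le0.$$

So $s$ is non-increasing. By telescoping, $(n-1)\,s(z)+s(2z)=(1-z)^+$ for $z\ge0$.

These properties show that

$$f(x)=\sum_{i=1}^ns\big(D(x)+1-x_i\big)$$

is a monotone "and"-operation computed by $n$ neurons. When all $x_i=n/(n+1)$, it equals 0, while $L=1/(n+1)$. ∎

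### 3.5 Remaining open problems

- Theorem 2 is attained with rectified linear neurons, but our monotone constructions use their powers. How many rectified linear neurons does a conjunction with $f(p)>0$ need, and does such a conjunction exist for every $p$?
- In Theorem 1, the network depends on $p$. What is the largest volume on which a single conjunction with $m$ neurons can be positive? Theorem 3 and formula (11) answer this for monotone "and"-operations.
- Our proofs need the output to be exactly zero on the faces $x_i=0$. What is the smallest number of neurons if we require $f(p)=1$ and only $|f|\le\varepsilon$ on these faces?

## 4 Conclusions

The single-neuron "and"-operation returns "false" as soon as the doubts in its inputs add up to 1. For one hidden layer with continuous activation functions, we have found the exact cost of doing better while keeping the law that a conjunction with a false statement is false.

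For monotone functions, the cost is the one-sided half-space depth of the input, which is roughly the exponential of its one-sided fuzzy entropy. For monotone commutative operations, it is a partial sum of binomial coefficients, capped by the cost $2^{n-1}$ of the product. No choice of continuous activation functions reduces these numbers, while with a second layer, $n+1$ rectified linear neurons give a conjunction that is positive at any prescribed positive input.
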